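# The Influence Spectrum of Optimal Message Passing on Sparse Graphs: A Trichotomy for Decision Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

How often does one more layer change the answer of an optimal graph neural network, and how much of the graph must be read to reach that answer? We determine both exponents on the tree limit of the sparse contextual stochastic block model, for any number of classes in any proportions. We assume a common mean degree $\Delta>1$, a positive invertible class-transition matrix, and Gaussian features with affinely independent means.

Let $\Lambda(p)$ be the growth rate in $\ell$ of $\mathbb E\sum_{|v|=\ell}\|J_v\|^p$, where $J_v$ is the Jacobian of the root's log-posterior with respect to the evidence at $v$. Layer $\ell$ of belief propagation changes the decision with probability $\rho^\ell e^{o(\ell)}$, where $\rho=\min_{1\le p\le2}\Lambda(p)^{1/p}$. It lowers the error by $\Lambda(2)^\ell e^{o(\ell)}$. The position of the minimizer separates three regimes, and all three occur with two symmetric classes. This disproves the flip rate $\kappa_{\rm BP}^{\ell/2}$ predicted by Baranwal as a general law: for strong features, $\rho$ is of order $\kappa_{\rm BP}$ itself.

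Suppose further that $\Lambda(2)<1$. We prove this for almost every feature strength, and for all parameters with two symmetric classes. Let $\Lambda(p_*)=1$ and $\alpha=p_*/(2-p_*)$. To classify one node within $\epsilon$ of the infinite-depth error, the best adaptive algorithm reads $\epsilon^{-\alpha+o(1)}$ features under a hard budget and $\epsilon^{-(\alpha-1/2)_++o(1)}$ under an average budget.

## 1 Introduction

On the sparse contextual stochastic block model (CSBM) [1, 2], the neighbourhood of a typical vertex is a tree. The best classifier of depth $\ell$ is therefore belief propagation (BP) run for $\ell$ rounds. Its dependence on $\ell$ is the benchmark for every message-passing architecture.

Baranwal [3] studied this dependence for a linearized rule with two symmetric classes. Below the Kesten–Stigum threshold $\kappa=1$, he bounded the probability that layer $\ell$ changes the decision, the *decision churn*, between constant multiples of $\kappa^{\ell/2}$ and $\kappa^{\ell/3}$. For exact BP he predicted the rate $\kappa_{\rm BP}^{\ell/2}$, where $\kappa_{\rm BP}$ is a mean squared derivative of the BP update. He left open this prediction, lower bounds on the error at finite depth, and the multi-class and unbalanced models. Behind all of these is one question:

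> *Which distant vertices does an optimal decision depend on, and how strongly?*

The prediction treats a layer as a sum of many small contributions, whose size is set by its variance. We show that this can fail. A confident vertex passes on very little of what lies behind it, so the influences of vertices at the same distance differ by exponential factors. All their moments matter, and we record them in one function $\Lambda(p)$, the *influence spectrum*.

### 1.1 Contributions

All results concern the limit tree under Assumptions 1 and 2: a positive invertible transition matrix and non-degenerate Gaussian features.

**The exact rate of churn (Theorem 3.1).** For any number of classes, churn has rate $\min_{1\le p\le2}\Lambda(p)^{1/p}$ and the excess error has rate $\Lambda(2)$. Both statements are two-sided. Neither needs a condition on the signal-to-noise ratio.

**Three regimes (Theorem 3.2).** The minimum can lie at $p=2$, in the interior, or at $p=1$. Each case occurs in the model of [3]. For every degree and edge signal, the predicted rate fails once the features are strong enough.

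**The cost of one decision (Theorem 3.4).** When $\Lambda(2)<1$, the root $p_*$ of $\Lambda(p)=1$ determines how many features an adaptive algorithm must read. The average cost is subpolynomial in $1/\epsilon$ exactly when $p_*\le2/3$. Proposition 3.3 shows that $\Lambda(2)<1$ for almost every feature strength, and always with two symmetric classes.

### 1.2 Related work

**BP with side information.** For two symmetric classes, Mossel and Xu [4] proved optimality of local BP in part of the parameter range. Abbe, Cornacchia, Gu and Polyanskiy [5] obtained geometric contraction outside the window $1<\kappa<3.513$. Yu and Polyanskiy [6] proved uniqueness of the fixed point for all parameters, by a contraction that is not multiplicative. With more classes, local and global inference can differ [7, 8]. These works do not identify exact rates.

**Cascades and polymers.** Minimizing $\Lambda(p)^{1/p}$ is familiar from multiplicative cascades [9] and from the freezing of directed polymers on trees [10]. We borrow the spine, exponential tilting and the second-moment method from that theory [11]. Physicists have treated the linear response of cavity equations in this way [12] and have studied the moments of correlations in random magnets [13].

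Three things prevent a direct application. Our weights depend on whole subtrees. With three or more classes they are non-commuting matrices, whose products can cancel. Finally, revealing a layer is not an infinitesimal perturbation. Our remedy for cancellation adapts Feng's idea of joining matrix products by short connecting words [14].

**Influence and adaptive inference.** Jacobians are a standard measure of influence and oversquashing in graph networks [15, 16]. Chechetka and Guestrin [17] proposed focusing BP on the paths most important to a query vertex, and our algorithm follows that idea. Chen, Peng and Liu [18] bound the error of greedy local expansion under Dobrushin's condition. Basu et al. [19] study query budgets for exact recovery of all labels, which is a different task.

## 2 Model and preliminaries

### 2.1 The local limit

Let $P$ be a stochastic matrix on $q\ge2$ classes, with stationary law $\pi$. The model has three parts.

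1. The tree $T$ is a Poisson Galton–Watson tree with mean $\Delta>1$ and root $o$.
2. The root label $y_o$ has law $\pi$. Each child's label is drawn from its parent's row of $P$.
3. Given the labels, the features $X_v\sim\mathcal N(\zeta\mu_{y_v},I_d)$ are independent.

For reversible $P$, this is the local limit of the CSBM with class proportions $\pi$ and edge probabilities $\Delta P_{\sigma\sigma'}/(n\pi_{\sigma'})$. We write $|v|$ for depth, $N_\ell$ for level $\ell$, $B_\ell$ for the ball of radius $\ell$, and $T_v$ for the subtree at $v$.

### 2.2 Assumptions

**Assumption 1.** The matrix $P$ is invertible and all its entries are positive.

**Assumption 2.** The means $\mu_1,\dots,\mu_q$ are affinely independent, and $\zeta>0$.

**Example 2.1 (two symmetric classes).** Take labels $\pm1$, kept along an edge with probability $(1+\gamma)/2$ for some $\gamma\in(0,1)$, and opposite unit means. This is the Gaussian model of [3], with $\kappa=\Delta\gamma^2$.

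### 2.3 Belief propagation and influences

Let $\mathbb V=\mathbb R^q/\mathbb R\mathbf 1$, with norm $\|x\|=\max x-\min x$. Let $H_v\in\mathbb V$ be the log-likelihood vector of $X_v$. It is a sufficient statistic, and given $y_v$ it is a non-degenerate Gaussian. We identify the feature with $H_v$.

Put $F(x)=\log(Pe^x)$. Given the features in a set $S$, BP computes
$$
L_u^S=\mathbf 1_{u\in S}H_u+\sum_{u'\text{ child of }u}F(L^S_{u'}),\qquad m_u^S\propto\pi e^{L_u^S}.
$$
Here $m_u^S$ is the posterior of $y_u$ given $T$ and the features in $S\cap T_u$. For infinite $S$ these quantities are martingale limits.

A superscript $(\ell)$ means that the features within $\ell$ levels below $u$ are used. No superscript means that all are used. We drop the subscript $o$ from $m$. The depth-$\ell$ classifier is $h_\ell=\arg\max m^{(\ell)}$, and its error is $\mathcal E(\ell)$, for $\ell\le\infty$.

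The derivative $DF(x)=\operatorname{diag}(Pe^x)^{-1}P\operatorname{diag}(e^x)$ is a stochastic matrix. The operator norm on $\mathbb V$ of a stochastic matrix is the largest total-variation distance between two rows. Assumption 1 gives constants $c_0$, $C$ and $\tau<1$ with
$$
\|F\|\le c_0,\qquad\|DF\|\le\tau,\qquad\|D^2F\|\le C,\qquad\|DF(x)^{-1}\|\le Ce^{\|x\|}.\tag{1}
$$
It also makes $F(L_u^S)=\log P(m_u^S/\pi)$ a bi-Lipschitz function of $m_u^S$.

If $o=u_0,\dots,u_\ell=v$ is the path to $v$, the *influence* of $v$ is
$$
J_v=\frac{\partial L_o}{\partial H_v}=DF(L_{u_1})\cdots DF(L_{u_\ell}).
$$
The *influence spectrum* is
$$
\Lambda(p)=\lim_{\ell\to\infty}Z_\ell(p)^{1/\ell},\qquad Z_\ell(p)=\mathbb E\sum_{v\in N_\ell}\|J_v\|^p,\qquad p\ge0.
$$
Section 4.1 shows that the limit exists. It is positive, continuous, log-convex and strictly decreasing, with $\Lambda(0)=\Delta$.

## 3 Main results

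Assumptions 1 and 2 hold throughout. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

### 3.1 The effect of one layer

**Theorem 3.1 (churn and error).** For $r\in[1,2]$ put $\rho_r=\min_{r\le p\le2}\Lambda(p)^{1/p}$, and put $\rho=\rho_1$. For both $\ell'=\ell+1$ and $\ell'=\infty$,
$$
\begin{aligned}
\|m^{(\ell')}-m^{(\ell)}\|_r&=\rho_r^{\,\ell}\,e^{o(\ell)},\\
\mathbb P(h_\ell\ne h_{\ell'})&=\rho^{\ell}\,e^{o(\ell)},\\
\mathcal E(\ell)-\mathcal E(\ell')&=\Lambda(2)^{\ell}\,e^{o(\ell)}.
\end{aligned}
$$

Exactly one of three cases holds. The last column describes the mechanism behind the lower bound.

| Regime | Condition | Source of a flip |
|---|---|---|
| Diffuse | $\rho=\Lambda(2)^{1/2}$ | The vertices that carry the variance |
| Frozen | $\rho<\min\{\Lambda(1),\Lambda(2)^{1/2}\}$ | The few most influential vertices of a typical surviving tree |
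| Rare | $\rho=\Lambda(1)<\Lambda(2)^{1/2}$ | One exceptional path, in an exceptional neighbourhood |

In Example 2.1, messages are scalars and $F(x)=2\operatorname{artanh}(\gamma\tanh(x/2))$. The prediction of [3] is $\rho=\sqrt{\kappa_{\rm BP}}$, where $\kappa_{\rm BP}=\Delta\,\mathbb EF'(L_o)^2$.

**Theorem 3.2 (all three regimes occur).** Consider Example 2.1.

1. Fix $\Delta$ and $\gamma$. For all large $\zeta$ the model is in the rare regime. As $\zeta\to\infty$,
$$\rho\asymp\Lambda(2)\asymp\kappa_{\rm BP}\longrightarrow0.$$
In particular, $\rho/\sqrt{\kappa_{\rm BP}}\to0$.
2. For every $\Delta>1$ there are $\zeta_1,\zeta_2>0$ such that, for all small $\gamma$, the model is diffuse at $\zeta_1$ and frozen at $\zeta_2$.

The proof also shows that $\kappa_{\rm BP}$ is within a factor $((1+\gamma)/(1-\gamma))^2$ of $\Lambda(2)$. Thus $\kappa_{\rm BP}$ approximates the rate of the error. The square root of the error rate equals the churn rate only in the diffuse regime.

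**Proposition 3.3 (geometric decay).** Given $\Delta$, $P$ and the means, $\Lambda(2)<1$ for Lebesgue-almost every $\zeta$. In Example 2.1, $\Lambda(2)<1$ for all parameters.

### 3.2 The cost of one decision

An *algorithm* knows the parameters and all of $T$. It reads features one at a time, starting with $X_o$, and finally guesses $y_o$. Its choices may be random and may depend on everything it has seen. Let $Q$ be the number of features read.

Among algorithms with error at most $\mathcal E(\infty)+\epsilon$, let $\mathsf N(\epsilon)$ be the least almost-sure bound on $Q$. Let $\overline{\mathsf N}(\epsilon)$ be the infimum of $\mathbb EQ$.

**Theorem 3.4 (query exponents for any number of classes).** Suppose $\Lambda(2)<1$. Let $p_*\in(0,2)$ solve $\Lambda(p_*)=1$, and put $\alpha=p_*/(2-p_*)$. As $\epsilon\to0$,
$$
\mathsf N(\epsilon)=\epsilon^{-\alpha+o(1)},\qquad
\overline{\mathsf N}(\epsilon)=\epsilon^{-(\alpha-1/2)_++o(1)}.
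$$
One algorithm attains both bounds, using only the neighbour lists of the vertices it reads.

By Theorem 3.1, reading a whole ball has cost exponent $\log\Delta/\log(1/\Lambda(2))$. Log-convexity shows that this is at least $\alpha$.

**Remark 3.5 (finite graphs).** For fixed depths, the errors and flip probabilities on the CSBM converge to the tree values as $n\to\infty$. So $\mathcal E(\infty)$ is the best error of local classifiers. With many classes, a global algorithm may do better, and we make no claim about that benchmark.

## 4 Proofs

Constants $c,C>0$ depend only on the model unless stated otherwise. We write $\mathbb E_\sigma$ for expectation given that the label at the top of the structure in question is $\sigma$.

We use Burkholder's inequalities [20]. For martingale differences $d_t$ in $\mathbb R^q$ and $r\ge1$,
$$\Big\|\sum_td_t\Big\|_r\le C_r\Big\|\Big(\sum_t|d_t|^2\Big)^{1/2}\Big\|_r.$$
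The reverse inequality, with another constant, holds for $r>1$.

### 4.1 Preliminary lemmas

The many-to-one formula writes $\mathbb E\sum_{v\in N_\ell}f(v)$ as $\Delta^\ell\,\mathbb Ef(u_\ell)$. On the right, the tree contains a *spine* $u_0,\dots,u_\ell$ whose labels form a stationary chain. Each $u_j$ has its own feature and a $\mathrm{Poi}(\Delta)$ number of *side children* with ordinary subtrees. Given the spine labels, the data attached to different positions are independent.

Define the *fields* along a path by
$$
R_j^S=\mathbf 1_{u_j\in S}H_{u_j}+\sum_{u\text{ side child of }u_j}F(L_u^S),\qquad1\le j\le\ell.
$$
For any $R\in\mathbb V^\ell$, put $x_\ell=R_\ell$ and $x_j=R_j+F(x_{j+1})$, and set
$$J(R)=DF(x_1)\cdots DF(x_\ell),\qquad W(R)=\|J(R)\|.$$
Then $J_v^S:=J(R^S)$ is the posterior transition matrix from $y_o$ to $y_v$ given the features in $S$. In particular $J_v^T=J_v$.

**Lemma 4.1 (joining paths).** There are $K\ge1$ and $c>0$ such that, for all non-empty sequences $R,R'$:

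1. Adding a vector of norm at most $c_0$ to the last entry of $R$ changes $W(R)$ by a factor of at most $K$. Hence $W(R,R')\le KW(R)W(R')$.
2. The set of $z\in\mathbb V^3$ with $\max_i\|z_i\|\le1$ and $W(R,z,R')\ge cW(R)W(R')$ has volume at least $c$.

*Proof.* The product $J(R)$ telescopes to the row normalization of
$$\Pi(R)=P\operatorname{diag}(e^{R_1})\cdots P\operatorname{diag}(e^{R_\ell}).$$
The row sums of $\Pi(R)$ are comparable, since its first factor is $P$. For probability vectors, $|\nu\wedge\nu'|\asymp|\nu-\nu'|$. Indeed, $\nu\wedge\nu'=(\nu-\nu')\wedge\nu'$, and summing $\nu_i\nu'_j-\nu_j\nu'_i$ over $j$ gives $\nu_i-\nu_i'$. Therefore
$$
W(R)\asymp\|{\wedge^2}\Pi(R)\|\,/\,\|\Pi(R)\|^2,\tag{2}
$$
in any fixed matrix norms. This proves the first claim of part 1. The second follows by splitting the product $J(R,R')$.

For part 2, we first show that $G\,({\wedge^2}\Pi(z))\,G'$ is not identically zero in $z$ when $G,G'$ are non-zero matrices. Let $P^\wedge=\wedge^2P$, indexed by pairs of classes. The functions $x\mapsto e^{x_\sigma+x_{\sigma'}}$, $\sigma<\sigma'$, are linearly independent. So identical vanishing would force
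$$
(GP^\wedge)_{\cdot,I_1}\;P^\wedge_{I_1I_2}\,P^\wedge_{I_2I_3}\;G'_{I_3,\cdot}=0
$$
for all pairs $I_1,I_2,I_3$. Since $P^\wedge$ is invertible, we can choose $I_1=\{i,j\}$ and $I_3=\{i',j'\}$ with both outer factors non-zero.

The functions $f(\sigma)=P_{i\sigma}/P_{j\sigma}$ and $g(\sigma)=P_{\sigma i'}/P_{\sigma j'}$ are non-constant. The graph joining classes with different values of $f$ is connected. Hence $g$ changes across one of its edges, which we take as $I_2$. Both middle factors are then non-zero, a contradiction.

By analyticity, the product is non-zero at some $z$ with $\max_i\|z_i\|<1$. Pairs $(G,G')$ of unit norm form a compact set. By continuity, the product therefore has norm at least $c\|G\|\|G'\|$ on a set of volume at least $c$. Apply this to $G=\wedge^2\Pi(R)$ and $G'=\wedge^2\Pi(R')$, and use (2). ∎

Since $P_{\sigma\sigma'}\le C\pi_{\sigma'}$, part 1 gives $Z_{i+j}(p)\le CK^pZ_i(p)Z_j(p)$. Fekete's lemma shows that $\Lambda(p)$ exists and that
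$$Z_\ell(p)\ge\Lambda(p)^\ell/(CK^p).\tag{3}$$
Hölder's inequality gives log-convexity, and $\|DF\|\le\tau$ gives $\Lambda(p+s)\le\tau^s\Lambda(p)$. The last bound in (1) and Jensen's inequality give $\Lambda(p)\ge\Delta e^{-Cp}$. The properties stated in Section 2.3 follow.

The *margin* of a vector is the difference between its two largest coordinates. As in [3], the root's own feature turns a perturbation into a flip.

**Lemma 4.2 (the root's feature).** Condition on $y_o$ and fix $x,x'\in\mathbb V$, with $D=\|x-x'\|$. Let $z=\log\pi+H_o+x$ and $h=\arg\max z$. Let $m'\propto\pi e^{H_o+x'}$, and call $\max m'-m'(h)$ the regret.

1. The margin of $z$ is at most $s$ with probability at most $Cs$. The regret is at most $CD$, and it vanishes when the margin exceeds $D$.
2. Suppose $\|x\|,\|x'\|\le c_0$ and $0<s\le D/2$. With probability at least $cs$, the margin is at most $s$ and the regret is at least $cD$.

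*Proof.* Differences of coordinates of $H_o$ have bounded densities, and the posterior is Lipschitz in $x$. This gives part 1.

For part 2, choose $\sigma,\sigma'$ with $(x'-x)_{\sigma'}-(x'-x)_\sigma=D$. Require that $z_\sigma-z_{\sigma'}\in(0,s]$ and that all other coordinates lie in $[z_{\sigma'}-1,z_{\sigma'}]$. This has probability at least $cs$. On this event $h=\sigma$ and $m'(\sigma')-m'(\sigma)\ge cD$. ∎

An *exploration* reveals features in rounds. Each round is chosen using $T$, private coins and the features already seen. Let $S_t$ be the revealed set and $\mathcal F_t$ the information after round $t$.

In all our uses, $S_t$ takes countably many values given $T$. The event $\{S_t=S\}$ is determined by $T$, the coins and the features in $S$. So conditional laws given $\mathcal F_t$ are those for a fixed set, evaluated at $S_t$. In particular, $m^{S_t}$ is a martingale.

**Lemma 4.3 (partial information).** In any exploration:

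1. If $S_t$ contains all vertices within $j$ levels below $u\ne o$, including $u$, then
$$\|F(L_u^{S_t})-F(L_u^{(j)})\|\le C\,\mathbb E\big[\,|m_u-m_u^{(j)}|\ \big|\ \mathcal F_t\big].$$
2. Suppose round $t+1$ reveals a single new feature $H_v$. With conditional probability at least $c$,
$$|m^{S_{t+1}}-m^{S_t}|\ge c\,(\min m^{S_t})\,\|J_v^{S_t}\|.$$

*Proof.* For fixed $S$, the vector $m_u^S-m_u^{(j)}$ is the conditional mean of $m_u-m_u^{(j)}$ given the features in $S\cap T_u$. Features outside $T_u$ reach $u$ through one edge. They therefore reweight this conditional law by a factor between $c$ and $C$. Jensen's inequality gives part 1.

For part 2, write $J=J_v^{S_t}$, and let $\nu$ be the current posterior of $y_v$. The posterior covariance of the indicator vectors of $y_o$ and $y_v$ is
$$\Sigma_{\sigma\sigma'}=m^{S_t}(\sigma)\,(J_{\sigma\sigma'}-\nu_{\sigma'}).$$
Its Frobenius norm satisfies
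$$|\Sigma|\ge c\,(\min m^{S_t})\|J\|.\tag{4}$$
By Bayes' rule the increment is $\Sigma e^{H_v}/\langle\nu,e^{H_v}\rangle$. The conditional density of $H_v$ is at least $c$ on the unit ball, and the vectors $e^x$ with $x$ in that ball span $\mathbb R^q$. Compactness in $\Sigma/|\Sigma|$ finishes the proof. ∎

### 4.2 A scalar surrogate for influence

Fix a small $\eta>0$. We choose a large block length $k\ge1/\eta$, then a small $\theta>0$, then a large look-ahead $k'$. Call a vertex a *junction* if its depth is a multiple of $k$. Give a block of $k$ consecutive fields the weight
$$\omega(R_1,\dots,R_k)=K\big(W(R_1,\dots,R_{k-3})+\theta\big).$$
The last three fields are left free for use in Lemma 4.1(2). For a path of length $ik$, let $\overline W(R)$ be the product of its $i$ block weights. It has three properties, with $C_1=C_1(k,\theta)$.

- **(a)** Revealing any features in the subtree of a junction moves the root posterior by at most $C\overline W(R)$, where $R$ is the current field sequence of that junction.
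- **(b)** $|\log\overline W(R)-\log\overline W(R')|\le C_1\sum_j\|R_j-R'_j\|$.
- **(c)** Each partial derivative of $J(R_1,\dots,R_{ik-3})$ has norm at most $C_1\overline W(R)$.

Indeed, by Lemma 4.1(1), the first $k-3$ Jacobian factors of a block have a product of norm at most $\omega$. Every other factor has norm at most 1. The message sent by the junction moves by at most $2c_0$, which gives (a). Property (b) holds because $\omega$ is Lipschitz and at least $\theta$. For (c), use the product rule. The derivative of factor $j'\le j$ in $R_j$ has norm at most $C\tau^{j-j'}$, and each term loses at most one block weight.

Let $\hat R$ be the fields computed with the path's features and side messages $F(L_u^{(k')})$. For a junction $v$, put $\hat w_v=\overline W(\hat R)$, with $\hat w_o=1$. This weight is multiplicative along paths and uses no data in $T_v$. A set *covers* $v$ if it contains the features used in $\hat w_v$.

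Let $\hat\omega$ be the weight of one stationary spine block, computed from $\hat R$. Call the block *accurate*, an event denoted $\mathcal A$, if
$$KW(R'_1,\dots,R'_{k-3})\ge\hat\omega/2$$
whenever $R'$ is computed with side messages of arbitrary depths in $[k',\infty]$. We can choose the parameters so that $\omega\le\tau^{k/2}$ always, and so that for all $p\in[0,2]$,
$$
e^{-\eta k}\Lambda(p)^k\le\Delta^k\,\mathbb E[\hat\omega^p\mathbf 1_{\mathcal A}]\le\Delta^k\,\mathbb E\hat\omega^p\le e^{\eta k}\Lambda(p)^k.\tag{5}
$$
To see this, note that $k^{-1}\log Z_{k-3}(p)\to\log\Lambda(p)$ uniformly on $[0,2]$, because the functions are monotone and the limit is continuous. For fixed $k$, side messages converge almost surely with depth, and $W>0$. So, as $k'\to\infty$ and then $\theta\to0$, we have $\hat\omega\to KW$ and $\mathbb P(\mathcal A)\to1$. The bounds (5) then hold for all large $k'$.

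The data used by $i$ spine blocks have a joint law within a factor $C^{i}$ of the product law, because $P_{\sigma\sigma'}\asymp\pi_{\sigma'}$. Since $k\ge1/\eta$, this factor is at most $e^{C\eta ik}$. In particular,
$$\max_\sigma\mathbb E_\sigma\sum_{v\in N_{ik}}\hat w_v^p\le\big(e^{C\eta}\Lambda(p)\big)^{ik}.\tag{6}$$

**Lemma 4.4 (uniform control).** Fix $A>0$, and take $k'$ large enough. For every exploration and every $n\ge1$, with probability at least $1-e^{-An}$,
$$\overline W(R^{S_t})\le e^{\eta n}\hat w_v$$
for all $t$ and all junctions $v$ of depth at most $n$ covered by $S_t$.

*Proof.* Put $D_u=|m_u-m_u^{(k')}|$, and let $\Xi_v$ be the sum of $D_u$ over the side children of $u_1,\dots,u_{|v|}$. By (b) and Lemma 4.3(1),
$$\log\big(\overline W(R^{S_t})/\hat w_v\big)\le C_2\,\mathbb E[\Xi_v\mid\mathcal F_t],$$
where $C_2$ does not depend on $k'$.

Choose $\lambda$ with $\lambda\eta\ge A+\log\Delta+2$. The variables $D_u$ are bounded and tend to zero as $k'\to\infty$. So on a spine of length at most $n$, for large $k'$,
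$$\mathbb Ee^{\lambda C_2\Xi}\le\exp\Big(n\Delta\max_\sigma\mathbb E_\sigma\big[e^{\lambda C_2D_o}-1\big]\Big)\le e^n.$$
Apply Doob's maximal inequality given $T$, and sum over $v$. The failure probability is at most $n\Delta^ne^{n-\lambda\eta n}\le e^{-An}$. ∎

**Lemma 4.5 (the unread remainder).** Suppose an exploration has revealed $S$ and selected a finite set $\partial$ of junctions covered by $S$, all of depth at most $n$. Suppose every unread vertex lies in $T_v$ for some $v\in\partial$. For $r\ge1$,
$$
\|m-m^S\|_r\le C_re^{\eta n}\Big\|\Big(\sum_{v\in\partial}\hat w_v^2\Big)^{1/2}\Big\|_r+C_re^{-An/(2r)}.
$$

*Proof.* Reveal these subtrees one at a time. On the event of Lemma 4.4, property (a) bounds the increment for $T_v$ by $Ce^{\eta n}\hat w_v$. The martingale is bounded, so its square function has $L^{2r}$ norm at most $C_r$. Apply Burkholder's inequality, and use Cauchy–Schwarz on the exceptional event. ∎

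Take $S=B_\ell$ and $n=\ell$, and let $\partial$ be the last junction level of depth at most $\ell-k'$. For $p\le2$ we have $(\sum\hat w_v^2)^{p/2}\le\sum\hat w_v^p$. Using (6), with $A$ large and $\eta$ arbitrary, we obtain
$$
\|m-m^{(\ell)}\|_p\le\Lambda(p)^{\ell/p}e^{o(\ell)},\qquad1\le p\le2.\tag{7}
$$

### 4.3 A set of influential vertices

In this subsection, $x\lesssim y$ means $x\le e^{C\eta\ell}y$ for all large $\ell$. This absorbs powers of $\ell$ and constants depending on $k,\theta,k'$. We take $A$ in Lemma 4.4 to be a large model constant.

Fix $p\in[p_0,2]$, where $p_0>0$ is a model constant. Define
$$
\phi(s)=\frac1k\log\big(\Delta^k\,\mathbb E[\hat\omega^s\mathbf 1_{\mathcal A}]\big),\qquad a=-\phi'(p),\qquad b=\phi(p)+pa.
$$
The function $\phi$ is smooth and convex, and is within $\eta$ of $\log\Lambda$ on $[0,2]$. We have $a\ge\frac12\log(1/\tau)$ and $b\le\phi(0)\le\log\Delta$. Hence $a$ and $|b|$ are bounded by model constants. Write $b_\pm=\max(\pm b,0)$.

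Let $\ell_0$ be the largest multiple of $k$ not exceeding $(1-\sqrt\eta)\ell$, and put $\ell_1=\ell-\ell_0$. If the root has exactly one child, let $U$ be the set of $v\in N_\ell$ whose ancestors satisfy
$$
|\log\hat w_{u_{ik}}+aik|\le\eta\ell\qquad\text{for all }ik\le\ell_0.\tag{8}
$$
Otherwise let $U=\varnothing$. For large $\ell$, the set $U$ is determined by $T$ and the features at depths $1,\dots,\ell-1$.

**Proposition 4.6.** Let $(S,S')$ be one of the following pairs:

- **(I)** $(B_{\ell-1},B_\ell)$;
- **(II)** $(T\setminus U,\,T)$, provided $\Lambda(2)<1$.

For $r\in[1,2]$, small $\eta$ and large $\ell$,
$$
\mathbb E|m^{S'}-m^S|^r\ge\exp\Big\{\ell\Big(-b_-+r\big(\tfrac12b_+-a\big)-C\sqrt\eta\Big)\Big\}.
$$

*Proof.* Reveal $S'\setminus S$ one vertex at a time, in lexicographic order. Let $S(v)$ be the set known just before $v$ is revealed. Put $M=\Delta^{\ell_1}e^{b\ell_0}$.

*Step 1: upper bounds on counts.* Let $f\ge0$ be a function of the side subtrees at one position $j$ of a path. Then
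$$
\mathbb E\sum_{v\in U}f\lesssim M\max_\sigma\mathbb E_\sigma f.\tag{9}
$$
Indeed, the indicator of (8) is at most $e^{p(a\ell_0+\eta\ell)}\hat w_{u_{\ell_0}}^p$. Replace the weight of the block containing $j$, if there is one, by 1. Given the spine labels, the remaining weights are independent of $f$. Now use (5).

Suppose the path to another $v'\in U$ leaves this path at position $j\le\ell_0$. Its complete blocks below $j$ depend only on the side subtrees at $j$. By (8), their weights have product $\gtrsim e^{-a(\ell_0-j)}$. By Markov's inequality and (5), the expected number of level-$\ell$ vertices with that property is $\lesssim\Delta^{\ell_1}e^{b(\ell_0-j)}$.

For $j>\ell_0$, the expected number of level-$\ell$ vertices in the side subtrees is at most $\Delta^{\ell_1}$. Summing (9) over $j$ gives
$$
\mathbb E|U|^2\lesssim\Delta^{2\ell_1}e^{(b+b_+)\ell_0}.\tag{10}
$$

*Step 2: many products do not cancel.* In case (I), put $R'=R^{S(v)}$. In case (II), let $R'$ use side messages of depth $\ell_1$. In both cases, the side messages at positions up to $\ell_0-3$ have depths at least $k'$, determined by the ordered tree alone.

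Call $v\in U$ *strong* if $\|H_o\|\le1$ and
$$
W(R'_1,\dots,R'_{\ell_0-3})\gtrsim e^{-a\ell_0},\qquad
\sum_{j=\ell_0-2}^{\ell}\big(\|H_{u_j}\|+\deg u_j\big)\le C\ell_1.\tag{11}
$$
We claim that the expected number of strong vertices is $\gtrsim M$.

Take independent blocks, each tilted by $\hat\omega^p\mathbf 1_{\mathcal A}$. Under this law, the variables $\log\hat\omega$ are bounded and have mean $-ak$. So (8) holds with probability tending to one. Undoing the tilt shows that, on the spine, (8) holds and all blocks are accurate with probability $\gtrsim\Delta^{-\ell_0}e^{b\ell_0}$.

Condition on the spine labels and on the data used by the blocks. The three free fields between consecutive blocks have density at least $c$ on the product of unit balls. This follows by considering the event that the three vertices have no side children. Apply Lemma 4.1(2) successively at these gaps. With probability at least $c^{\ell_0/k}$,
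$$W(R'_1,\dots,R'_{\ell_0-3})\ge c^{\ell_0/k}\,\hat w_{u_{\ell_0}}.$$
This gives the first condition in (11).

The second condition, and the two conditions at the root, concern other positions. They hold with conditional probability at least $c$. This proves the claim.

*Step 3: passing to the actual fields.* In case (I) there is nothing to do. In case (II), the fields $R^{S(v)}$ depend on $U$, so we compare them with $R'$. Put
$$\xi_v=\sum_{j\le\ell_0-3}\|R_j^{S(v)}-R'_j\|.$$
The set $U$ is known before the revelation starts. Hence Lemma 4.3(1), (9) and (7) give
$$\mathbb E\sum_{v\in U}\xi_v\lesssim M\,\mathbb E|m-m^{(\ell_1)}|\lesssim Me^{-c\ell_1}.$$
Since $\ell_1\ge\sqrt\eta\,\ell$, the factor $e^{-c\ell_1/2}$ beats every $e^{C\eta\ell}$ when $\eta$ is small. We may therefore discard the vertices with $\xi_v>e^{-c\ell_1/2}$. We may also discard the exceptional event of Lemma 4.4, by Cauchy–Schwarz and (10).

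For the remaining vertices, (b), (c) and (8) show that replacing $R'$ by $R^{S(v)}$ changes $W$ by $\lesssim\xi_ve^{-a\ell_0}$. So the first bound in (11) also holds for $R^{S(v)}$.

In both cases, (1) and the second bound in (11) show that the last $\ell_1+3$ factors cost at most $e^{C\ell_1}$. Thus the expected number of $v\in U$ with
$$\min m^{S(v)}\ge c,\qquad\|J_v^{S(v)}\|\ge e^{-(a+C\sqrt\eta)\ell}$$
is at least $e^{(b-C\sqrt\eta)\ell}$.

*Step 4: assemble.* Let $N$ count the $v\in U$ whose martingale increment has norm at least $e^{-(a+C\sqrt\eta)\ell}$. After enlarging $C$, Lemma 4.3(2) gives $\mathbb EN\ge e^{(b-C\sqrt\eta)\ell}$. Also $N\le|U|$. The Paley–Zygmund inequality and (10) give
$$\mathbb P\big(N\ge\max\{1,\tfrac12\mathbb EN\}\big)\ge e^{-(b_-+C\sqrt\eta)\ell}.$$
On this event the square function is at least $e^{(b_+/2-a-C\sqrt\eta)\ell}$. Burkholder's reverse inequality proves the proposition for $r>1$. For $r=1$, apply it with $r=1+\eta$ and use that posteriors are bounded. ∎

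### 4.4 Proof of Theorem 3.1

*Step 1: posterior moments.* For $r\le p\le2$, Jensen's inequality gives
$$\|m^{(\ell+1)}-m^{(\ell)}\|_r\le\|m-m^{(\ell)}\|_r\le\|m-m^{(\ell)}\|_p.$$
So (7) gives the upper bound.

For the lower bound, let $p$ minimize $\phi(p)/p$ on $[r,2]$. The derivative of this function at $p$ is $-b/p^2$. Hence $b>0$ forces $p=2$, and $b<0$ forces $p=r$. In every case,
$$-b_-+r\big(\tfrac12b_+-a\big)=r\Big(\frac bp-a\Big)=\frac{r\phi(p)}p\ge r\log\rho_r-\eta.$$
Apply Proposition 4.6(I) and let $\eta\to0$.

*Step 2: decisions and errors.* Put $x=L_o^{(\ell)}-H_o$ and $x'=L_o^{(\ell')}-H_o$. Given $y_o$, these are independent of $H_o$. Each is a sum of messages from the children, and a message is a bi-Lipschitz function of the child's posterior. The expected regret in Lemma 4.2 is $\mathcal E(\ell)-\mathcal E(\ell')$.

Use part 1 of that lemma for upper bounds. For lower bounds, use part 2 with $s=D/2$, on the event that the root has one child. This gives
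$$
\mathbb P(h_\ell\ne h_{\ell'})\asymp\mathbb E|m^{(\ell'-1)}-m^{(\ell-1)}|,\qquad
\mathcal E(\ell)-\mathcal E(\ell')\asymp\mathbb E|m^{(\ell'-1)}-m^{(\ell-1)}|^2.
$$
Step 1 with $r=1$ and $r=2$ finishes the proof. ∎

### 4.5 Proof of Theorem 3.2

Here
$$F'(x)=\frac{2\gamma}{1+\gamma^2+(1-\gamma^2)\cosh x},\qquad|(\log F')'|\le1,\qquad|F|\le\log K_\gamma,$$
where $K_\gamma=(1+\gamma)/(1-\gamma)$. Each factor $F'(L_{u_j})$ on the spine is therefore within a factor $K_\gamma$ of $F'(R_j)$. By class symmetry, the variables $F'(R_j)$ are independent copies of $F'(L_o)$. Hence
$$
K_\gamma^{-p}\le\frac{\Lambda(p)}{\Delta\,\mathbb EF'(L_o)^p}\le K_\gamma^{p}.\tag{12}
$$
Put $f(t)=t\log\Lambda(1/t)$. This function is convex, and $\log\rho=\min_{[1/2,1]}f$.

*Part 1.* Given $y_o=+1$, the density of $H_o$ is $g(x)=g(0)e^{x/2-x^2/(8\zeta^2)}$, and $g(0)\to0$ as $\zeta\to\infty$. We have $F'(L_o)\le CK_\gamma^{\deg o}e^{-|H_o|}$, while $L_o=H_o$ with probability $e^{-\Delta}$. So for fixed $p>1/2$,
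$$\mathbb EF'(L_o)^p\asymp g(0)\qquad\text{uniformly in }\zeta\ge1.$$
By (12), $\Lambda(p)\asymp\kappa_{\rm BP}\asymp g(0)$. Thus $f(4/3)<f(1)$ for large $\zeta$. By convexity, $f$ is strictly decreasing on $[1/2,1]$, and so $\rho=\Lambda(1)<\Lambda(2)^{1/2}$.

*Part 2.* As $\gamma\to0$, (12) and bounded convergence give
$$f(t)-\log\gamma\longrightarrow f_0(t):=t\log\big(\Delta\,\mathbb E\operatorname{sech}^{2/t}(H_o/2)\big).$$
The function $f_0$ is strictly convex in $t$ and continuous in $\zeta$. As $\zeta\to0$ it tends to $t\log\Delta$. So $f_0(1/3)<f_0(1/2)<f_0(1)$ at some small $\zeta_1$.

For large $\zeta$, the estimates of part 1 give $f_0(1)<f_0(1/2)$. Hence $f_0(1)=f_0(1/2)$ at some $\zeta_2$, and there $f_0(3/4)$ is strictly smaller than both. These strict inequalities pass to $f$ for small $\gamma$. They give the diffuse regime at $\zeta_1$ and the frozen regime at $\zeta_2$. ∎

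### 4.6 Proof of Theorem 3.4

*Step 1: the size of the explored set.* Fix $p\in(p_*,2)$, and take $\eta$ so small that $e^{C\eta}\Lambda(p)<1$ in (6). Let $n_v$ count the vertices of $T_v$ within distance $k+k'$ of $v$, and put
$$Y=\sum_{v\text{ junction}}n_v\hat w_v^p.$$
On the spine, $n_v$ is independent of $\hat w_v$. So $\mathbb E_\sigma Y<\infty$.

We claim that all moments of $Y$ are finite. Truncate the sum at a finite depth. Then
$$Y\le n_o+\tau^{kp/2}\sum_{v\in N_k}Y_v,$$
where the $Y_v$ are the corresponding sums in the subtrees. They are independent given the labels on $N_k$.

For an integer $r\ge3$, put $x=\max_\sigma\mathbb E_\sigma Y^r\ge1$. Interpolation with the first moment bounds $\mathbb E_\sigma Y^i$ by a constant times $x^{(i-1)/(r-1)}$, for $1\le i\le r$. Expanding the power gives
$$\mathbb E_\sigma\Big(\sum_{v\in N_k}Y_v\Big)^r\le\Delta^kx+C'x^{(r-2)/(r-1)},$$
with $C'$ independent of the truncation. For large $r$ we have $\tau^{kp/2}\Delta^{k/r}<1$. Minkowski's inequality then bounds $x$ uniformly in the truncation, which proves the claim.

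For $\delta\le1$, define $S_\delta$ as follows. Starting at the root, read the $n_v$ features below each junction $v$ with $\hat w_v\ge\delta$. These determine the weights of the next junctions. Let $\partial_\delta$ consist of the first junction on each path with weight below $\delta$. Then
$$|S_\delta|\le\delta^{-p}Y,\qquad\sum_{v\in\partial_\delta}\hat w_v^2\le\delta^{2-p}Y.$$

*Step 2: the algorithm.* Choose a power of two $\delta_0$ with $\delta_0^{2-p}\asymp\epsilon$, and put $n=\lceil3\log\delta_0/\log\tau\rceil$. For small $\epsilon$ and $\delta\ge\delta_0$, the set $\partial_\delta$ lies within depth $n$. Put
$$Q_\delta=e^{\eta n}\delta^{-p},\qquad s_\delta=e^{2\eta n}\delta^{1-p/2}.$$
Apply Lemma 4.5 and Markov's inequality, taking first $r$ and then $A$ large. Outside an event of probability at most $\epsilon/Q_{\delta_0}$,
$$
|S_\delta|\le Q_\delta\quad\text{and}\quad|m-m^{S_\delta}|\le s_\delta\qquad\text{for }\delta=1,\tfrac12,\dots,\delta_0.\tag{13}
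$$

The algorithm reads $S_1,S_{1/2},\dots$ in turn. It aborts with an arbitrary answer if stage $\delta$ would exceed $Q_\delta$ reads in total. It outputs $\arg\max m^{S_\delta}$ as soon as the margin of $m^{S_\delta}$ exceeds $2s_\delta$, or when $\delta=\delta_0$.

On (13), an early answer equals $h_\infty$. A final answer loses at most $2s_{\delta_0}$ in posterior probability, and only when the margin of $m$ is at most $2s_{\delta_0}$. By Lemma 4.2(1) and $\max m\ge1/q$, the margin of $m$ is at most $s$ with probability at most $Cs$. So the excess error is at most $Cs_{\delta_0}^2+\epsilon$.

On (13), the algorithm passes stage $\delta$ only if the margin of $m$ is at most $4s_\delta$. Therefore
$$
Q\le Q_{\delta_0},\qquad\mathbb EQ\le1+Q_1+C\sum_{\delta>\delta_0}s_\delta Q_{\delta/2}\le Cne^{3\eta n}\max\{1,\delta_0^{1-3p/2}\}.
$$
Since $n=O(\log(1/\epsilon))$, letting $\eta\to0$ and then $p\downarrow p_*$ proves both upper bounds.

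*Step 3: the value of the hidden features.* Now apply Section 4.3 with $p=p_*$. Then $|b-p_*a|\le\eta$, so $b>0$ for small $\eta$. Put $S=T\setminus U$ and $D=\|L_o-L_o^S\|$. Proposition 4.6(II) with $r=1$ gives
$$\mathbb ED\ge4s,\qquad s:=e^{(b/2-a-C\sqrt\eta)\ell}.$$

Let $E$ be the event that $\log\pi+L_o^S$ has margin at most $s$. It is determined by $T$ and the features in $S$, and $\mathbb P(E)\le Cs$. The set $U$ does not depend on $H_o$, and $D=0$ unless the root has one child. So Lemma 4.2(2) gives
$$
\mathbb E[\max m-\max m^S;E]\ge cs\,\mathbb E[D;D\ge2s]\ge2c_1s^2\tag{14}
$$
for a model constant $c_1>0$.

*Step 4: each read recovers little.* Consider any algorithm with excess error at most $c_1s^2$ and output $h$. Reveal $S$ first, and then the features of $U$ in the order in which the algorithm reads them. Let $m'$ be the resulting posterior. Since $\max m-m(h)\ge0$,
$$c_1s^2\ge\mathbb E[\max m-m(h);E]\ge\mathbb E[\max m-\max m';E].$$
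With (14), this gives $\mathbb E[\,|m'-m^S|;E]\ge c_1s^2$. By Cauchy–Schwarz,
$$\mathbb E[\,|m'-m^S|^2;E]\ge cs^3.$$

By Lemma 4.4, property (a) and (8), each increment is at most $e^{(-a+C\sqrt\eta)\ell}$, outside an event of probability $e^{-A\ell}$. Use orthogonality of the increments, and treat that event as in Lemma 4.5. This gives
$$cs^3\le e^{(-2a+C\sqrt\eta)\ell}\,\mathbb E[Q;E]+Ce^{-A\ell/2}.$$
For large $A$ the last term is negligible. Hence
$$\mathbb E[Q;E]\ge s\,e^{(b-C\sqrt\eta)\ell}.$$

This bounds $\mathbb EQ$ from below. Since $\mathbb P(E)\le Cs$, it also shows that any almost-sure bound on $Q$ is at least $e^{(b-C\sqrt\eta)\ell}$.

Choose the largest $\ell$ with $c_1s^2\ge\epsilon$. Then $s\asymp\sqrt\epsilon$ and $e^{b\ell}=\epsilon^{-\alpha+O(\sqrt\eta)}$. Letting $\eta\to0$, and recalling that $Q\ge1$, proves both lower bounds. ∎

## 5 Discussion and open problems

**Design implications.** Churn is observable without labels, so it is a tempting guide to depth. Theorem 3.1 shows that the error rate $\Lambda(2)$ is always at least $\rho^2$, with equality only in the diffuse regime. Outside that regime, squaring the flip probability underestimates the remaining error by an exponential factor.

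Theorem 3.4 concerns a single target. When all vertices are classified together, messages can be shared and the accounting is different.

**Sharpness.** Our rates are exact only up to subexponential factors. Polymer theory suggests polynomial corrections in the frozen regime, which we have not determined. For $p_*\le2/3$, we do not determine when the average cost stays bounded.

**Extensions.** Theorem 3.4 excludes the null set of feature strengths at which $\Lambda(2)<1$ fails. Our lower bounds use both the invertibility of $P$ and the non-degeneracy of the features. Singular transition matrices and discrete features remain open.

## Appendix A. Proof of Proposition 3.3

### A.1 Almost every feature strength

Realize all strengths $t=\zeta^2$ together, by observing $t\mu_{y_v}$ plus an independent standard Brownian motion at each vertex. Let $\boldsymbol\mu$ be the matrix with rows $\mu_\sigma$. Let $\Sigma_v^{(\ell)}$ be the covariance of the indicator vectors of $y_o$ and $y_v$, given the observations in $B_\ell$.

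By the finite-state filtering equation [21],
$$\mathrm dm^{(\ell)}=\sum_{v\in B_\ell}\Sigma_v^{(\ell)}\boldsymbol\mu\,\mathrm d\beta_v,$$
where the innovations $\beta_v$ are independent standard Brownian motions. Itô's isometry gives
$$\int_0^\infty\mathbb E\sum_{v\in B_\ell}|\Sigma_v^{(\ell)}\boldsymbol\mu|^2\,\mathrm dt\le1.$$
Since $\Sigma\mathbf 1=0$ and the means are affinely independent, $|\Sigma\boldsymbol\mu|\ge c|\Sigma|$. Fatou's lemma shows that $\mathbb E\sum_v|\Sigma_v^{(\infty)}|^2<\infty$ for almost every $t$.

Fix such a $t$. On the spine, the root has no side children and $\|H_o\|\le1$ with probability at least $c$, conditionally on all the other data. By (4), $\sum_\ell Z_\ell(2)<\infty$. By (3), $\Lambda(2)<1$.

### A.2 Two symmetric classes

We compare BP with a linear estimator, in the spirit of [22]. Put $x_u=\tanh(L_u/2)$ and $t_u=\tanh(H_u/2)$. Given $y_u=y$, their laws are $(1+yx)\mu(\mathrm dx)$ and $(1+yt)\nu(\mathrm dt)$, for symmetric probability measures $\mu$ and $\nu$. Define
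$$V(z)=1-z^2,\qquad I_\mu(z)=\int\frac{x^2}{1+zx}\,\mathrm d\mu=\int\frac{x^2}{1-z^2x^2}\,\mathrm d\mu,$$
and define $I_\nu$ in the same way. Put $\vartheta=I_\nu(0)>0$.

Give the root label prior mean $z\in(-1,1)$. By Bayes' rule, its expected posterior variance is
$$M(z)=V(z)\big(1-V(z)I_\mu(z)\big).$$
Consider the statistic
$$\frac{t_o}{1+zt_o}+\sum_{u\in N_1}\frac{\gamma x_u}{1+z\gamma x_u}.$$
Given $y_o$, the $x_u$ form a Poisson process of intensity $\Delta(1+y_o\gamma x)\mu(\mathrm dx)$. So the statistic has conditional mean $(y_o-z)B$ and average conditional variance at most $B$, where
$$B=I_\nu(z)+\kappa I_\mu(\gamma z).$$
The best affine predictor based on it shows that $M(z)\le V(z)/(1+BV(z))$. Equivalently, $BM(z)/V(z)\le I_\mu(z)$.

Take $z=\gamma x$ with $|x|\le1$, and put $\psi(x)=V(x)/V(\gamma x)^2$. We have
$$\frac{I_\mu(z)}{I_\mu(\gamma z)}\le\frac{V(\gamma z)}{V(z)},\qquad V(x)V(\gamma^2x)\le V(\gamma x)^2,\qquad I_\mu(\gamma z)\le\frac1{1-\gamma^4}.$$
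Together with $I_\nu\ge\vartheta$, these give
$$\kappa\,M(\gamma x)\,\psi(x)\le\frac{\kappa I_\mu(\gamma z)}B\le\lambda:=\frac{\kappa}{\kappa+(1-\gamma^4)\vartheta}<1.$$

On the spine, write $x_j=x_{u_j}$ and $x_{\ell+1}=0$. Since $F'(L_{u_j})=\gamma V(x_j)/V(\gamma x_j)$,
$$W^2=\psi(x_1)\prod_{j=1}^\ell\gamma^2V(x_j)\,\psi(x_{j+1}).$$
Given $R_{j+1},\dots,R_\ell$, the label $y_{u_j}$ has mean $\gamma x_{j+1}$. Hence $V(x_j)$ has conditional mean $M(\gamma x_{j+1})$.

Bound $\psi(x_1)$ by $(1-\gamma^2)^{-1}$ and integrate out $R_1,R_2,\dots$ in order. This gives $Z_\ell(2)\le\lambda^\ell/(1-\gamma^2)$, and so $\Lambda(2)\le\lambda<1$. ∎
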